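# The Limits of Averaging Low-dimensional Regressions with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two-step model averaging sorts predictors by marginal correlation, cuts them into disjoint groups, and combines the propensity weighted fits with weights in $[0,1]$. This article studies how accurate the best such average is, and how far other candidate models can improve it. Let $d=Sk$ retained predictors contain the true linear model and have a correlation matrix with condition number at most $\kappa$. Let each candidate have at most $k$ predictors, where $k\ge4$ is even. Under a correct propensity score, we write the worst-case ratio of squared bias to signal as $\{(x-1)/(x+1)\}^2$. We find $x$ exactly for sorted groups, exactly for the best disjoint groups when $S=2$ or $S\ge16$, and within a factor $d/(d-1)$ for arbitrary candidates with nonnegative weights. As $S\to\infty$, the three values tend to $\kappa^2$, $2\kappa-1$ and $\kappa$. For independent normal predictors and large $S$, we also find the sharp worst-case bias caused by a propensity score misspecified by a bounded factor. Under normality and rate conditions, the lower bounds carry over to the sample loss with data-dependent candidates.

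*Key words and phrases:* Condition number; High-dimensional data; Kadison–Singer problem; Missing at random; Model averaging; Volume sampling.

## 1. Introduction

Model averaging predicts a response by combining several fitted models. Its theory is usually stated as asymptotic optimality: the selected weights perform as well as the infeasible best weights for the same candidates. For example, see Hansen (2007) for the Mallows criterion, Hansen and Racine (2012) for the jackknife, and Wan et al. (2025) for cross-validation in high dimensions. Such a guarantee is useful only when the best weights themselves predict well.

For high-dimensional data, Ando and Li (2014) grouped predictors with similar marginal correlations and allowed each weight to vary freely in $[0,1]$. Xie, Yan and Tang (2021) extended this method to responses missing at random. They screened predictors by a multiple-imputation index, fitted disjoint groups by propensity score adjusted least squares (PS-LS), and proved that weighted delete-one cross-validation (WDCV) is asymptotically optimal. Their groups are assumed to cover all active predictors, and their simulations suggest robustness to a misspecified propensity score. However, their theorem does not say how large the optimal loss is.

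Several authors have studied the loss of an average itself. Peng and Yang (2022) compared optimal averaging with optimal selection for nested models. Cui and Yang (2026) treated non-nested models with weights on the simplex, and examined how much of the all-subset gain a few small candidates retain. Leamer and Chamberlain (1976) represented ridge-type estimators as averages of subset regressions, while Elliott et al. (2013) and LeJeune et al. (2020) analyzed equally weighted subsets of a fixed size. It is also well known that correlation can mislead marginal regression (Genovese et al., 2012). We are not aware of a sharp bound that holds for every choice of small candidates and nonnegative weights.

This paper gives such bounds, for candidates that each contain at most a fraction $1/S$ of the retained predictors. Under a correct propensity score, we obtain three conclusions.

1. Sorting has the largest worst-case bias of any rule that forms $S$ groups. For large $S$, it effectively squares the condition number $\kappa$.
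2. Disjoint groups with weights in $[0,1]$ can lower the limiting value $\kappa^2$ to $2\kappa-1$, and no further. Random groups attain this limit.
3. Overlapping candidates with nonnegative weights can lower it to $\kappa$, and no further. This lower bound allows any number of candidates, chosen with knowledge of the true coefficients.

We then turn to the propensity score. In a correct linear model, complete-case least squares remains consistent when responses are missing at random. We show that nonnegative averages of small models lose this property, even for independent normal predictors, and we find the sharp size of the failure for large $S$.

The function $\{(x-1)/(x+1)\}^2$ comes from the classical inequalities of Kantorovich and Wielandt (Horn and Johnson, 2013). Our upper bounds use the solution of the Kadison–Singer problem by Marcus et al. (2015) and a volume sampling identity of Rodomanov and Kropotov (2020). The extremal examples and the resulting sharp constants are the contribution here.

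Section 2 introduces the setting and two constructions of candidates. Section 3 states the results, Section 4 evaluates the constants, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Method

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent and identically distributed, with
$$
Y_i=X_i^\top\beta+\varepsilon_i,\qquad \Pr(\delta_i=1\mid X_i,Y_i)=\pi(X_i). \tag{2.1}
$$
The $p$ predictors have mean zero and variance one, and $Y_i$ is observed when $\delta_i=1$. Write $\mathbf X$ for the design matrix and $\mu=\mathbf X\beta$. Given fitted propensities $\hat\pi_i$, let $\widehat W=\mathrm{diag}(\delta_i/\hat\pi_i)$.

For a set $A$ of predictors, the PS-LS estimator $\hat\beta^A$ equals $(\mathbf X_A^\top\widehat W\mathbf X_A)^{-1}\mathbf X_A^\top\widehat WY$ on $A$ and zero elsewhere. A family $\mathcal F$ of such sets, possibly with repetitions, gives
$$
\hat\mu(\omega)=\sum_{A\in\mathcal F}\omega_A\mathbf X\hat\beta^A,\qquad L(\omega)=\|\mu-\hat\mu(\omega)\|_{\widehat W}^2,
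$$
where $\|v\|_N^2=v^\top Nv$. The WDCV weights $\hat\omega$ minimize $\mathrm{WCV}(\omega)=\|Y-\sum_A\omega_A\tilde\mu_A\|^2_{\widehat W}$ over $[0,1]^{\mathcal F}$, where $\tilde\mu_A$ is the vector of delete-one predictions from model $A$.

Suppose that $\hat\pi_i$ approaches $\pi^*(X_i)$, and put
$$
\Gamma=E\{\pi(X)XX^\top/\pi^*(X)\},\qquad r=\Gamma\beta .
$$
If $\pi^*=\pi$, then $\Gamma$ is the correlation matrix and $r_j=E(X_jY)$. The population version $\beta^A$ of $\hat\beta^A$ equals $\Gamma_A^{-1}r_A$ on $A$ and zero elsewhere, where $\Gamma_A$ is a principal submatrix. We define the relative bias of $\mathcal F$ by
$$
\mathrm{RB}(\mathcal F)=\min_{\omega\in[0,1]^{\mathcal F}}\frac{\|\beta-\sum_{A\in\mathcal F}\omega_A\beta^A\|_\Gamma^2}{\|\beta\|_\Gamma^2}. \tag{2.2}
$$

Until Section 3.3, we grant that screening succeeds: $d=Sk$ predictors are retained, including all active ones, and $\Gamma$ and $\beta$ are restricted to them. We compare three types of families.

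* **Sorted groups.** The predictors are ordered by $|r_j|$, with ties broken arbitrarily, and cut into $S$ groups of size $k$.
* **Disjoint groups.** Any number of disjoint sets of size at most $k$ may be used.
* **Arbitrary candidates.** Any sets of size at most $k$ may be used. Since repetitions are allowed, this covers all nonnegative weights.

For each type, minimize (2.2) over the permitted families. Then take the supremum over $\beta\neq0$ and correlation matrices $\Gamma$ with condition number at most $\kappa$. Denote the results by $B_{\rm sort}$, $B_{\rm disj}$ and $B_{\rm all}$.

We also consider two constructions that do not require $\beta$. *Random grouping* chooses a uniformly random partition into $S$ groups of size $k$. *Volume sampling* (Deshpande et al., 2006) draws $T$ sets of size $k$ independently, with probabilities proportional to $\det\Gamma_A$.

## 3. Asymptotic properties

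Throughout, $\kappa>1$, $S\ge2$, and $k\ge4$ is even. Define
$$
\psi(x)=\Big(\frac{x-1}{x+1}\Big)^2,\qquad \kappa_S=\kappa-\frac{\kappa-1}{S},
$$
$$
\Lambda_S=\frac{S\kappa}{\kappa+S-1},\qquad \kappa_S'=1+\frac{d}{d-1}(\kappa_S-1).
$$

### 3.1 A correct propensity score

**Theorem 1.** *For $d=Sk$, the following hold.*

*(i) $B_{\rm sort}=\psi(\Lambda_S\kappa_S)$. No partition into $S$ groups has relative bias above this value.*

*(ii) $\psi(2\kappa_S-1)\le B_{\rm disj}\le\psi(2\kappa-1)$. If $S=2$ or $S\ge16$, then $B_{\rm disj}=\psi(2\kappa_S-1)$.*

*(iii) $\psi(\kappa_S)\le B_{\rm all}\le\psi(\kappa_S')$.*

The lower bounds do not depend on $k$. Hence larger candidates do not remove the bias while they remain a fixed fraction of the retained set.

The designs behind the lower bounds in (ii) and (iii) are equicorrelated, with a negative correlation of order $1/d$. The proof of (iii) also applies to a fixed positive common correlation. In that case the lower bound tends to $\psi(S)$ as $k\to\infty$, however small the correlation is.

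**Theorem 2.** *Let $\Gamma$ be positive definite with condition number at most $\kappa$, and let $\beta\ne0$.*

*(i) If $\Gamma$ is a correlation matrix, random grouping satisfies*
$$E\,\mathrm{RB}(\mathcal F)\le\{\psi(2\kappa-1)^{1/2}+\kappa(\kappa-1)S^{-1/2}\}^2 .$$

*(ii) Volume sampling with $T\ge2S$ satisfies*
$$E\,\mathrm{RB}(\mathcal F)\le\psi(\kappa_S')+4S/T .$$

Thus $B_{\rm disj}$ is approached for large $S$, and $B_{\rm all}$ for large $k$ and $T$, by candidates formed from the retained predictors without reference to the response.

### 3.2 A misspecified propensity score

Let $X\sim N(0,I_d)$. With a correct propensity score, every partition has zero bias. Now suppose only that $w=\pi/\pi^*$ satisfies $\inf w\ge c\sup w$ for some $c\in(0,1)$. This includes complete-case analysis when $\pi(\cdot)\ge c$.

Writing $\pi_0=3.14159\ldots$, let $t\in(0,\pi_0/2)$ solve
$$
\tan t-t=\frac{\pi_0\,c}{1-c}. \tag{3.1}
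$$
We measure error in the weighted norm, $N=\Gamma$, or in the prediction norm for the whole population, $N=I$.

**Theorem 3.** *Let $X\sim N(0,I_d)$, and fix either choice of $N$.*

*(i) For every such $w$ and every $\beta$, some nonnegative combination $\bar\beta$ of the one-predictor fits satisfies $\|\beta-\bar\beta\|_N^2\le\cos^2t\,\|\beta\|_N^2$.*

*(ii) For each $\eta>0$ there is an $S_0=S_0(c,\eta)$ with the following property. If $S\ge S_0$, there are a vector $\beta\ne0$ and an even propensity score with values in $\{c,1\}$ such that, for $\pi^*\equiv E\pi(X)$, every nonnegative combination $\bar\beta$ of $\{\beta^A:|A|\le k\}$ satisfies*
$$\|\beta-\bar\beta\|_N^2\ge(\cos^2t-\eta)\|\beta\|_N^2 .$$

Since $\pi(\cdot)$ is even, $\mathrm{Cov}(\delta,X)=0$. The constant $\pi^*$ is therefore the population fit of a logistic or probit working model with an intercept. In the example, half of the predictors have positive true coefficients, but their population coefficients are negative in every candidate that contains them.

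The example satisfies (2.1). It need not satisfy the additional condition $Y\perp\delta\mid X_j$ that Xie et al. (2021) use for screening.

### 3.3 The sample loss

We return to all $p$ predictors. The constants $\kappa$ and $S$ are fixed, while $k$ and $p$ may grow with $n$.

**Assumption 1.** $X_i\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$ with condition number at most $\kappa$. The errors are centered normal with fixed variance and independent of the predictors. The vector $\beta$ has at most $d$ nonzero entries, and $\beta^\top\Sigma\beta=1$.

**Assumption 2.** Each candidate has at most $k$ predictors. Together the candidates use at most $K$ predictors, where $K\ge d$ and $K^2\log(np)=o(n)$.

**Assumption 3.** The functions $\pi$ and $\pi^*$ take values in $[C_0,1]$ for a constant $C_0>0$, and $\max_i|\hat\pi_i-\pi^*(X_i)|=o_p(K^{-1/2})$.

Assumption 1 describes a well-conditioned sparse model, so the lower bounds below cannot be attributed to heavy tails or near collinearity. Assumption 2 permits ultrahigh dimension and lets the candidates depend on the data in any way. Assumption 3 holds trivially for known positive propensities bounded away from zero, and for the corresponding complete-case analysis.

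**Theorem 4.** *Fix $\eta>0$.*

*(i) Let $x=\Lambda_S\kappa_S$, $2\kappa_S-1$ or $\kappa_S$ for sorted, disjoint or arbitrary families, respectively. For each type, there is a sequence $(\Sigma,\beta)$ satisfying Assumption 1 such that, whenever Assumptions 2 and 3 hold with $\pi^*=\pi$,*
$$\Pr\Big\{\inf_{\mathcal F}\ \inf_{\omega\in[0,1]^{\mathcal F}}L(\omega)/L(0)\ge\psi(x)-\eta\Big\}\to1 .$$
*For the sorted type, the groups are formed from the $d$ largest values of $|\hat r_j|$, and we assume that the screening index satisfies $\max_j|\hat r_j-r_j|=o_p(d^{-1/2})$.*

*(ii) Let $S\ge S_0(c,\eta/2)$. Normalize the examples of Theorem 3(ii) and add $p-d$ independent inactive predictors. Under Assumptions 1–3, the same conclusion holds for arbitrary families with $\cos^2t$ in place of $\psi(x)$. For $N=I$, the loss ratio is $\|\mu-\hat\mu(\omega)\|^2/\|\mu\|^2$.*

Here $L(0)=\|\mu\|^2_{\widehat W}$ is of order $n$. Hence every rule for choosing the weights is inconsistent in these examples, although one regression on the $d$ relevant predictors is consistent.

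**Theorem 5.** *Suppose that Assumptions 1–3 hold and $T$ is fixed. Uniformly over families of at most $T$ candidates,*
$$L(\hat\omega)/L(0)=\mathrm{RB}(\mathcal F)+o_p(1).$$
*Suppose also that $\pi^*=\pi$ and that the $d$ retained predictors include all active ones with probability tending to one. Let volume sampling use $\mathbf X^\top\widehat W\mathbf X$. Then both bounds of Theorem 2 hold, up to $o_p(1)$, for the expectation of $L(\hat\omega)/L(0)$ over the random candidates.*

## 4. Numerical illustration

Table 1 evaluates the constants of Theorem 1. The value $S=20$ is the number of groups in the data example of Xie et al. (2021).

**Table 1.** Worst-case ratio of squared bias to signal.

| $\kappa$ | $S$ | Sorted groups | Best disjoint groups | Arbitrary candidates, $k\to\infty$ |
|---|---|---|---|---|
| 2 | 2 | 0.111 | 0.111 | 0.040 |
| 2 | 20 | 0.331 | 0.237 | 0.104 |
| 3 | 20 | 0.601 | 0.429 | 0.237 |
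| 9 | 20 | 0.930 | 0.781 | 0.627 |

At $\kappa=3$ and $S=20$, the best average of sorted groups can miss 60% of the signal. Overlapping candidates reduce this worst case to about 24%, and cannot reduce it further. In Theorem 3, the values $c=0.5$, $0.2$ and $0.1$ give $\cos^2t\approx0.05$, $0.22$ and $0.39$.

## 5. Discussion

Removing the constraint that the weights sum to one leaves a bias of constant order, which we have quantified. The remaining obstruction is the sign constraint. Remark A.1 shows that real weights on overlapping candidates reduce the population relative bias to at most $\psi(\kappa)^k$. Methods that refit residuals, such as that of Lan et al. (2018), are also outside the scope of our lower bounds.

Our comparisons concern the worst case, and sorting may do well for particular signals. We have not determined $B_{\rm disj}$ exactly for $3\le S\le15$, or removed the factor $d/(d-1)$ in Theorem 1(iii). The sample results do not cover retained sets whose size is comparable to $n$.

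## Appendix: Proofs

Unless stated otherwise, $a$ and $b$ are the smallest and largest eigenvalues of $\Gamma$. For a correlation matrix, $a\le1\le b$. The map $P_A:\beta\mapsto\beta^A$ is an orthogonal projection for the $\Gamma$-inner product. If $H$ is self-adjoint for this inner product, with eigenvalues in $[l,h]\subset(0,\infty)$, then
$$
\|\beta-\omega H\beta\|_\Gamma\le\max(|1-\omega l|,|1-\omega h|)\,\|\beta\|_\Gamma. \tag{A.1}
$$
For $\omega=2/(l+h)$, the factor on the right is $\psi(h/l)^{1/2}$.

**Lemma 1.** *If $N$ is positive definite and $u^\top\beta>0\ge u^\top\bar\beta$, then*
$$\|\beta-\bar\beta\|_N^2\ge(u^\top\beta)^2/(u^\top N^{-1}u).$$
*In particular, let $y_1,y_2$ be orthogonal eigenvectors of $\Gamma$, and suppose that $m_i=y_i^\top\Gamma^{-1}y_i$ satisfy $m_1>m_2$. If $r=y_1+y_2$ and $u=y_1-y_2$, then $u^\top\bar\beta\le0$ implies $\|\beta-\bar\beta\|_\Gamma^2\ge\psi(m_1/m_2)\|\beta\|_\Gamma^2$.*

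*Proof.* Apply the Cauchy–Schwarz inequality to $u^\top(\beta-\bar\beta)\ge u^\top\beta$. In the special case, $u^\top\beta=m_1-m_2$ and $u^\top\Gamma^{-1}u=\|\beta\|_\Gamma^2=m_1+m_2$. ∎

The next lemma concerns block Jacobi scaling. For $S=2$, it is Wielandt's inequality.

**Lemma 2.** *Let $\Gamma$ have condition number at most $\kappa$, and let $D$ be its block-diagonal part for a partition $A_1,\ldots,A_S$. Then $\sum_sP_{A_s}=D^{-1}\Gamma$ has its eigenvalues in $[1/\kappa_S,\Lambda_S]$.*

*Proof.* By the Cauchy–Schwarz inequality, a positive semidefinite matrix is at most $S$ times its block-diagonal part. Applying this to $\Gamma-aI$ and $bI-\Gamma$ gives
$$\Gamma+(S-1)aI\preceq SD\preceq\Gamma+(S-1)bI .$$
Since $aI\succeq\Gamma/\kappa$ and $bI\preceq\kappa\Gamma$, we obtain $\Gamma/\Lambda_S\preceq D\preceq\kappa_S\Gamma$. ∎

**Lemma 3.** *Let $Q$ have order $Sk$, with $0\preceq Q\preceq I$ and all $Q_{jj}\le1/S$. There is a partition into $S$ groups of size $k$ such that $\|Q_A\|\le8/S$ for each group $A$.*

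*Proof.* Corollary 1.5 of Marcus et al. (2015) states the following. If $\sum_ju_ju_j^\top=I$ and all $\|u_j\|^2\le q$, then the indices can be split into $S$ classes $C$ with
$$\Big\|\sum_{j\in C}u_ju_j^\top\Big\|\le(S^{-1/2}+q^{1/2})^2 .$$
This also holds when $\sum_ju_ju_j^\top\preceq I$, because short vectors can be added to complete the identity. Apply it to the columns of $Q^{1/2}$ with $q=1/S$. Each class then has norm at most $4/S$.

We equalize the sizes as in the alias method of Walker (1977). A smallest class has at most $k$ members, and a largest of the other classes has at least $k$. Fill the former to size $k$ from the latter and set it aside. There remain $S-1$ classes with $(S-1)k$ members in total, so the step can be repeated. Every resulting group meets at most two of the original classes, and hence has norm at most $8/S$. ∎

**Lemma 4.** *Let $\Gamma$ have condition number at most $\kappa$, and let $A$ be a volume-sampled set of size $k$. The extreme eigenvalues $l\le h$ of $H=EP_A$ satisfy $h/l\le\kappa_S'$ and $h\ge1/S$.*

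*Proof.* Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $\Gamma$, and let $\sigma_m$ be the elementary symmetric polynomial of degree $m$. By Lemmas 3.2 and 3.3 of Rodomanov and Kropotov (2020), $H$ shares the eigenvectors of $\Gamma$ and has eigenvalues
$$h_i=\lambda_i\,\sigma_{k-1}(\lambda_{-i})/\sigma_k(\lambda), \tag{A.2}$$
where $\lambda_{-i}$ omits $\lambda_i$. For $i\ne j$, let $s$ be the ratio $\sigma_{k-1}/\sigma_{k-2}$ evaluated at the other $d-2$ eigenvalues. Then
$$\frac{h_i}{h_j}=\frac{\lambda_i(s+\lambda_j)}{\lambda_j(s+\lambda_i)}=1+\Big(\frac{\lambda_i}{\lambda_j}-1\Big)\frac{s}{s+\lambda_i}.$$
So the $h_i$ are ordered as the $\lambda_i$ are.

A product of $k-2$ of the other eigenvalues can be extended by one factor in $d-k$ ways. Each extended product arises $k-1$ times, so $(k-1)s\le(d-k)b$. Taking $\lambda_i=b$ and $\lambda_j=a$ gives
$$h/l\le1+(\kappa-1)(d-k)/(d-1)=\kappa_S' .$$
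Finally, $\mathrm{tr}\,H=k$ gives $h\ge1/S$. ∎

### Proof of Theorem 1

**(i) Upper bound.** We have
$$\Lambda_S-1=\frac{(S-1)(\kappa-1)}{\kappa+S-1}\ \ge\ \frac{(S-1)(\kappa-1)}{(S-1)\kappa+1}=1-\frac1{\kappa_S}. \tag{A.3}$$
Thus the common weight $2/(\Lambda_S+1/\kappa_S)$ lies in $[0,1]$. Lemma 2 and (A.1) give the bound for every partition into $S$ groups.

**(i) Lower bound.** Put $\rho=(\kappa-1)/(\kappa+1)$ and $\nu=\rho(1-2/S)$. Since $k/2\ge2$, there is an orthogonal matrix $O$ of order $k/2$ with $\mathbf 1^\top O\mathbf 1=-\nu k/2$. Define
$$R=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad \Gamma=I+\rho\Big(\frac2S\mathbf 1_S\mathbf 1_S^\top-I\Big)\otimes R .$$
Both factors of the Kronecker product are symmetric and orthogonal, and $R$ has zero diagonal. So $\Gamma$ is a correlation matrix with eigenvalues $1\pm\rho$ and condition number $\kappa$. Its consecutive diagonal blocks, indexed by $A_1,\ldots,A_S$, all equal $I-\nu R$.

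Write $\mathbf 1_k=x_++x_-$ with $Rx_\pm=\pm x_\pm$. Because $\mathbf 1^\top R\mathbf 1=-\nu k$, we have $\|x_\pm\|^2=k(1\mp\nu)/2$. The vectors $y_1=\mathbf 1_S\otimes x_-$ and $y_2=\mathbf 1_S\otimes x_+$ are eigenvectors of $\Gamma$ with eigenvalues $1-\rho$ and $1+\rho$. Take $r=y_1+y_2=\mathbf 1_d$ and $u=y_1-y_2$. Then
$$u^\top\beta^{A_s}=\frac{\|x_-\|^2}{1+\nu}-\frac{\|x_+\|^2}{1-\nu}=0,\qquad \frac{m_1}{m_2}=\frac{1+\nu}{1-\rho}\cdot\frac{1+\rho}{1-\nu}=\kappa_S\Lambda_S .$$
By Lemma 1, this partition has relative bias at least $\psi(\Lambda_S\kappa_S)$.

To remove the ties, set $r_j=1+\epsilon(S-s)$ for $j\in A_s$, with $\beta=\Gamma^{-1}r$. For $\epsilon>0$, the sorted groups are exactly $A_1,\ldots,A_S$. Their relative bias is continuous in $\epsilon$, being a minimum over a compact set. Letting $\epsilon\downarrow0$ proves (i).

All vectors involved lie in $\mathbb R^S\otimes\mathrm{span}(x_+,x_-)$, so this relative bias does not depend on $k$.

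**(ii) Lower bound.** Let $\tau=1-1/\kappa$, $v=d^{-1/2}\mathbf 1_d$, $\Gamma=I-\tau vv^\top$ and $\beta=v$. The matrix has condition number $\kappa$ and a constant diagonal. Rescaling it to a correlation matrix changes neither $\beta^A$ nor (2.2).

On $A$, the fit $\beta^A$ equals $v_A/\{\kappa(1-\tau|A|/d)\}$. The denominator is at least $\kappa_S$ when $|A|\le k$. Hence any average $\bar\beta$ of disjoint groups with weights in $[0,1]$ has $v^\top\bar\beta\le1/\kappa_S$. Since $v$ is an eigenvector of $\Gamma$,
$$\|\beta-\bar\beta\|^2_\Gamma/\|\beta\|_\Gamma^2\ge(1-v^\top\bar\beta)^2\ge(1-1/\kappa_S)^2=\psi(2\kappa_S-1).$$

**(ii) Upper bound.** The $d$ one-predictor fits sum to $r=\Gamma\beta$. With the common weight $\omega_0=\min\{1,2/(a+b)\}$, (A.1) gives
$$\|\beta-\omega_0r\|_\Gamma\le\max\Big\{1-a,\ \frac{\kappa-1}{\kappa+1}\Big\}\|\beta\|_\Gamma. \tag{A.4}$$
As $a\ge1/\kappa$, this proves $B_{\rm disj}\le(1-1/\kappa)^2=\psi(2\kappa-1)$. For $S=2$, we have $\Lambda_2\kappa_2=\kappa=2\kappa_2-1$, so the exact value follows from (i).

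Let $S\ge16$. Since $\kappa_S\ge(\kappa+1)/2$,
$$(\kappa-1)/(\kappa+1)\le1-1/\kappa_S. \tag{A.5}$$
If $a\ge1/\kappa_S$, then (A.4) already gives the required bound.

Otherwise, let $Q=(I-\Gamma/b)/\tau$, so that $0\preceq Q\preceq I$. We have
$$1/b\ge1/(\kappa a)>\kappa_S/\kappa=1-\tau/S,$$
and therefore $Q_{jj}<1/S$. Lemma 3 gives $S$ groups of size $k$ with $\|Q_A\|\le1/2$. For these groups, $D\succeq b(1-\tau/2)I$. By (A.5), the eigenvalues of $D^{-1}\Gamma$ are at most
$$(1-\tau/2)^{-1}=1+(\kappa-1)/(\kappa+1)\le2-1/\kappa_S .$$
By Lemma 2, they are at least $1/\kappa_S$. Taking $\omega=1$ in (A.1) proves (ii).

**(iii) Upper bound.** Use the weights $\omega_A=2\Pr(A)/(l+h)$, with the notation of Lemma 4, and apply (A.1).

**(iii) Lower bound.** Let $\Gamma=I+(g-1)vv^\top$ with $g=1/\kappa$. Let $z$ equal $d^{-1/2}$ on half of the coordinates and $-d^{-1/2}$ on the other half. For $\vartheta\in[1/S,1)$, put $\alpha=1+(g-1)\vartheta$. We apply Lemma 1 with $y_1=\sqrt\alpha\,v$ and $y_2=z$, for which
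$$m_1/m_2=\vartheta+(1-\vartheta)/g .$$

For any set $A$, write $x=|A|/d$, $y=v_A^\top z_A$ and $\Delta=1+(g-1)x>0$. The Sherman–Morrison formula gives
$$v_A^\top\Gamma_A^{-1}v_A=x/\Delta,\qquad z_A^\top\Gamma_A^{-1}z_A=x-(g-1)y^2/\Delta .$$
The cross terms in $u_A^\top\Gamma_A^{-1}r_A$ cancel, so
$$u^\top\beta^A=\frac{(g-1)\{x(\vartheta-x)+y^2\}}{\Delta}. \tag{A.6}$$
This is nonpositive whenever $|A|\le k$. Hence $u^\top\bar\beta\le0$ for every nonnegative combination $\bar\beta$. The choice $\vartheta=1/S$ gives $m_1/m_2=\kappa_S$ and proves (iii). ∎

For a common correlation $\rho_0>0$, take $g=1+d\rho_0/(1-\rho_0)$ and interchange $y_1$ and $y_2$. Then (A.6) gives the bound $\psi\{1/S+(1-1/S)/g\}$, which tends to $\psi(1/S)=\psi(S)$.

### Proof of Theorem 2

(i) Let $M=\Gamma-I$. It has zero diagonal and norm at most $\kappa-1$. Two given indices share a group with probability $q_1=(k-1)/(d-1)\le1/S$, and three do so with some probability $q_2\le q_1$. Thus
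$$E\|(D-I)r\|^2=q_2\|Mr\|^2+(q_1-q_2)\sum_{i,j}M_{ij}^2r_j^2\le(\kappa-1)^2\|r\|^2/S .$$
Now $r-D^{-1}r=D^{-1}(D-I)r$, $\|D^{-1}\|\le1/a$ and $\|r\|^2\le b\|\beta\|_\Gamma^2$. It follows that
$$E\|r-D^{-1}r\|_\Gamma^2\le\kappa^2(\kappa-1)^2\|\beta\|_\Gamma^2/S .$$
The average with common weight $\omega_0$ is $\omega_0D^{-1}r$. The claim follows from (A.4) and Minkowski's inequality.

(ii) Give each draw the weight $\omega_1/T$, where $\omega_1=2/(l+h)$. By Lemma 4, $\omega_1\le2/h\le2S$, so the weights lie in $[0,1]$. The average has mean $\omega_1H\beta$, whose squared distance from $\beta$ is at most $\psi(\kappa_S')\|\beta\|_\Gamma^2$. Its variance is at most
$$\frac{\omega_1^2}{T}E\|P_A\beta\|^2_\Gamma=\frac{\omega_1^2}{T}\beta^\top\Gamma H\beta\le\frac{4}{hT}\|\beta\|_\Gamma^2\le\frac{4S}{T}\|\beta\|_\Gamma^2 .$$
Adding the two terms proves (ii). ∎

### Proof of Theorem 3

(i) Rescale $w$ so that $c\le w\le1$. For orthonormal vectors $g_1,g_2$, write $(g_1^\top X,g_2^\top X)=Z(\cos\Theta,\sin\Theta)$. Here $EZ^2=2$, and $\Theta$ is uniform and independent of $Z$. Put
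$$F=(1-\cos t)(g_1^\top X)^2-(1+\cos t)(g_2^\top X)^2=Z^2(\cos2\Theta-\cos t).$$
Its positive and negative parts satisfy
$$EF_+=2(\sin t-t\cos t)/\pi_0,\qquad EF_-=EF_++2\cos t .$$
Equation (3.1) says exactly that $EF_+=cEF_-$. Therefore $E(wF)\le0$, with equality for $w_0=c+(1-c)I(F>0)$.

Taking $g_1,g_2$ to be eigenvectors of $\Gamma$ for $b$ and $a$ gives $b/a\le\kappa_*$, where
$$\kappa_*=(1+\cos t)/(1-\cos t),\qquad \psi(\kappa_*)=\cos^2t .$$
Now let
$$\bar\beta=\frac{2}{a+b}\Gamma\beta=\sum_j\frac{2\Gamma_{jj}}{a+b}\,\beta^{\{j\}} .$$
The matrix $I-2\Gamma/(a+b)$ has operator norm at most $\cos t$ for both choices of $N$. This proves (i).

(ii) Let $f_1,f_2$ be the indicators of two halves of the coordinates, scaled to unit length. For $\phi\in(0,\pi_0/2)$, define orthonormal $g_1,g_2$ by
$$f_1=g_1\sin\phi+g_2\cos\phi,\qquad f_2=-g_1\cos\phi+g_2\sin\phi .$$
Take $\pi=w_0$ and $\pi^*=Ew_0$. The function $w_0$ depends only on $(g_1^\top X)^2$ and $(g_2^\top X)^2$. So $g_1,g_2$ are eigenvectors of $\Gamma$, with eigenvalues $b_0,a_0$ that depend only on $c$, and $\Gamma$ is the identity on their orthogonal complement. The equality $E(w_0F)=0$ gives $b_0/a_0=\kappa_*$.

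Let $\beta=\Gamma^{-1}(f_1-\epsilon f_2)$ and $u=f_2$. At $\epsilon=0$,
$$u^\top\beta=(a_0^{-1}-b_0^{-1})\sin\phi\cos\phi>0 .$$
Choose $\tan^2\phi=1$ for $N=\Gamma$, and $\tan^2\phi=b_0/a_0$ for $N=I$. In both cases, substitution at $\epsilon=0$ gives
$$\frac{(u^\top\beta)^2}{u^\top N^{-1}u\ \|\beta\|_N^2}=\Big(\frac{b_0-a_0}{b_0+a_0}\Big)^2=\cos^2t .$$
Fix $\epsilon>0$, depending only on $c$ and $\eta$, so that $u^\top\beta>0$ and this ratio exceeds $\cos^2t-\eta$.

With $U=(f_1,f_2)$, we have $\Gamma=I+UMU^\top$ for a $2\times2$ matrix $M$ that does not depend on $d$. Let $U_A$ consist of the rows of $U$ in $A$. If $|A|\le k$, then $\|U_A^\top U_A\|\le2/S$. For large $S$, the fit on $A$ is therefore
$$\Gamma_A^{-1}r_A=U_A(I+MU_A^\top U_A)^{-1}(1,-\epsilon)^\top ,$$
and the second entry of $(I+MU_A^\top U_A)^{-1}(1,-\epsilon)^\top$ is at most $-\epsilon/2$. Hence, for $S\ge S_0(c,\eta)$,
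$$u^\top\beta^A\le-(\epsilon/2)\|u_A\|^2\qquad\text{for all }|A|\le k. \tag{A.7}$$
Lemma 1 completes the proof. ∎

### Proof of Theorem 4

**Uniform approximation.** Put $\widehat\Gamma=\mathbf X^\top\widehat W\mathbf X/n$, $\zeta=\mathbf X^\top\widehat W\varepsilon/n$ and
$$e_n=\max_{|B|\le2K}\big(\|\widehat\Gamma_B-\Gamma_B\|+\|\zeta_B\|\big).$$
First use the bounded weights $w_i=\delta_i/\pi^*(X_i)$. For unit vectors $v$, the variables $w_i(v^\top X_i)^2$ and $w_i(v^\top X_i)\varepsilon_i$ are uniformly sub-exponential, and the latter has mean zero by (2.1). Bernstein's inequality, a $1/4$-net of size at most $9^{2K}$ for each $B$, and a union bound over $B$ give the rate $O_p\{(K\log p/n)^{1/2}\}$.

Replacing $\pi^*(X_i)$ by $\hat\pi_i$ multiplies the weights by $1+o_p(K^{-1/2})$, uniformly in $i$. By the Cauchy–Schwarz inequality, this changes both terms of $e_n$ by $o_p(K^{-1/2})$. Thus $e_n=o_p(K^{-1/2})$.

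The eigenvalues of $\Gamma$ lie in $[C_0/\kappa,\kappa/C_0]$, and $\|\beta-\beta^A\|_\Gamma\le\|\beta\|_\Gamma$. Since $\{\Gamma(\beta-\beta^A)\}_A=0$,
$$(\hat\beta^A-\beta^A)_A=\widehat\Gamma_A^{-1}\{(\widehat\Gamma-\Gamma)(\beta-\beta^A)+\zeta\}_A .$$
Consequently,
$$\max_{|A|\le K}\|\hat\beta^A-\beta^A\|=o_p(K^{-1/2}). \tag{A.8}$$
Let $\hat\beta(\omega)=\sum_A\omega_A\hat\beta^A$. The vector $\beta-\hat\beta(\omega)$ has at most $2K$ nonzero entries. Hence, uniformly over families and weights,
$$L(\omega)/n=\{1+o_p(1)\}\,\|\beta-\hat\beta(\omega)\|_\Gamma^2 . \tag{A.9}$$
The same argument applies to the unweighted loss, with $\Sigma$ in place of $\Gamma$.

Place each example on the first $d$ coordinates, normalize $\beta$, and add independent standard normal predictors. The condition number of $\Sigma$ is unchanged. The matrix $\Gamma$ is block diagonal, so $\beta^A=\beta^{A\cap\{1,\ldots,d\}}$.

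**Disjoint and sorted groups.** There are at most $K$ nonempty groups, and their estimation errors have disjoint supports. By (A.8), $\|\hat\beta(\omega)-\sum_A\omega_A\beta^A\|=o_p(1)$ uniformly. So (A.9) transfers the population bounds.

For sorted groups, fix a small $\epsilon>0$, independent of $k$, in the proof of Theorem 1(i). After normalization, the distinct values of $r_j$, including zero, are separated by a constant multiple of $d^{-1/2}$. The index $\hat r$ therefore recovers $A_1,\ldots,A_S$ with probability tending to one.

**Arbitrary candidates.** Fix $\vartheta$ slightly above $1/S$ in (A.6), so that the population bound exceeds $\psi(\kappa_S)-\eta/2$. There we have $\Delta\le1$ and $\|u_A\|^2\le4x$, and either $x=0$ or $x\ge1/d$. Hence, for a constant $c_1>0$,
$$u^\top\beta^A\le-c_1d^{-1/2}\|u_A\|\qquad\text{for all }|A|\le k .$$
By (A.7), the same inequality holds in the examples of Theorem 3. Normalizing $\beta$ changes only the constant. Now (A.8) gives, uniformly in $A$,
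$$u^\top\hat\beta^A\le\|u_A\|\{-c_1d^{-1/2}+o_p(d^{-1/2})\}.$$
With probability tending to one, all these quantities are nonpositive. On that event, $u^\top\hat\beta(\omega)\le0$ for every family and all nonnegative weights. Lemma 1 and (A.9) complete the proof of both parts. ∎

### Proof of Theorem 5

With at most $T$ candidates, (A.8) and (A.9) show that $L(\omega)/L(0)$ differs from the ratio in (2.2) by $o_p(1)$, uniformly in $\mathcal F$ and $\omega$.

The leverages $h_{ii}^A=\widehat W_{ii}X_{iA}^\top(n\widehat\Gamma_A)^{-1}X_{iA}$ are uniformly $O_p\{k\log(np)/n\}=o_p(1)$. For observed responses, the delete-one formula gives
$$(\tilde\mu_A-\mathbf X\hat\beta^A)_i=\frac{h^A_{ii}}{1-h^A_{ii}}(\mathbf X\hat\beta^A-Y)_i .$$
Also, $\|\mathbf X\hat\beta^A-Y\|_{\widehat W}\le\|Y\|_{\widehat W}=O_p(\sqrt n)$. Hence, uniformly,
$$\mathrm{WCV}(\omega)=L(\omega)+\|\varepsilon\|_{\widehat W}^2+2n\zeta^\top\{\beta-\hat\beta(\omega)\}+o_p(n).$$
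The third term is $o_p(n)$, and the second does not involve $\omega$. This proves the first claim.

For random grouping, apply Theorem 2(i) to the retained submatrix of $\Gamma$. For volume sampling, apply Theorem 2(ii) to the retained submatrix of $\widehat\Gamma$, whose condition number is at most $\kappa+o_p(1)$. The relative bias computed from $\widehat\Gamma$ equals $\min_\omega L(\omega)/L(0)$ with $\varepsilon$ set to zero. By (A.8) and (A.9) with $\zeta=0$, it is uniformly within $o_p(1)$ of $\mathrm{RB}(\mathcal F)$. ∎

**Remark A.1.** Formula (A.2) holds for volume sampling of any size $j\le k$, and
$$\lambda_i\sigma_{j-1}(\lambda_{-i})=\sum_{m=1}^j(-1)^{m-1}\sigma_{j-m}(\lambda)\lambda_i^m .$$
So the mean projection for size $j$ is a polynomial in $\Gamma$ of degree exactly $j$ with no constant term. Real combinations of the fits therefore produce $q(\Gamma)\beta$ for every polynomial $q$ of degree at most $k$ with $q(0)=0$. The choice $1-q(x)=\{1-2x/(a+b)\}^k$ gives relative bias at most $\psi(\kappa)^k$.
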